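# Static Validation of Arbitrary Updates: A Trichotomy for Closed Regular SHACL Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static validation asks whether an update keeps every valid RDF graph valid. For SHACL the problem is undecidable, and decidability has so far been recovered by restricting the updates. We instead fix the shapes graph and allow the full update language of Ahmetaj et al. We classify all shapes graphs that are *closed* (only listed properties occur, while class names are unrestricted) and *regular* (existential and universal constraints may use regular paths, while other counting, equality and disjointness constraints use single steps). Static validation is decidable exactly when the valid graphs can be described by boundedly many colours and one pointer per node. It is then elementary if the pointer chains can be bounded, and Tower-complete otherwise. If the shapes graph is also star-free, we can compute which case holds: recognizing the undecidable case is NExpTime-complete, and star-free updates already cause undecidability. As a consequence, it is decidable whether the finite models of a two-variable sentence with counting have bounded clique-width.

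## 1 Introduction

SHACL is the W3C language for integrity constraints on RDF graphs. Ahmetaj, Konstantinidis, Ortiz, Pareti and Šimkus [1] equipped it with an update language and studied *static validation*: does a given action preserve a given shapes graph on all data? They showed that the problem is undecidable, and that it becomes decidable when, among other restrictions, sequence and star paths are removed from both the constraints and the actions.

This rules out an action as simple as linking each patient to the unit where their physician works. Moreover, an application usually has one long-lived schema and a changing collection of updates. Its designers need to know whether, *for their schema*, all updates can be verified.

Consider a hospital whose classes are pairwise disjoint and whose properties have the evident domains and ranges, with no other properties allowed. Its constraints are

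$$\mathsf{PatientShape}\leftrightarrow {=_1}\,treatedBy,\qquad \mathsf{PhysicianShape}\leftrightarrow {=_1}\,worksIn .$$

Here all updates can be verified in elementary time. Now organize the units into a hierarchy:

$$\mathsf{UnitShape}\leftrightarrow {\le_1}\,partOf\ \wedge\ \exists\, partOf^{*}.hospital .$$

Static validation remains decidable, but is no longer elementary. If every patient must also have exactly one insurer, it becomes undecidable. If the insurers come from a fixed list, it is decidable again. We show that these are the only three behaviours of closed regular shapes graphs.

Earlier work on static analysis classifies languages rather than individual schemas. This includes the verification of updates in description logics [2,3], SHACL satisfiability and containment [4,5], and the typing of graph transformations [6,7]. Closest in spirit to our results are two theorems on monadic second-order logic (MSO). Seese [8] showed that unbounded treewidth makes MSO with edge quantifiers undecidable. Courcelle and Oum [9] showed the same for clique-width and MSO with parity. Neither theorem says which classes of bounded width a schema can define, or how to recognize them.

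Our upper bounds use the classical method of verifying pointer structures by MSO on trees [10]. We take messages and silent types from Pratt-Hartmann [11,12]. Our counting of node kinds is related to the degree-sequence method of Kopczyński and Tan [13]. Complementing dense parts to expose a near-forest also appears in [14], for single graphs.

Our contributions are the following.

∘ We prove a trichotomy for closed regular shapes graphs: static validation is elementary, Tower-complete or undecidable, according to a structural property of the valid graphs (Theorem 1). The upper bounds extend to static type checking, which [1] lists as future work.

∘ The main step is a rewiring lemma that preserves all counting and reachability constraints at once (Lemma 3). It implies that a schema of this kind that needs more than one pointer per node admits arbitrarily large grids.

∘ For closed regular shapes graphs without star, we decide which case holds, with tight complexity bounds (Theorem 2). This gives an effective, first-order analogue of Seese's theorem for $\mathcal C^2$, the two-variable logic with counting (Corollary 1).

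## 2 SHACL Validation and Updates

We recall the language SHACL⁺ and the actions of [1].

**RDF Graphs.** A *graph* $G$ is a finite set of atoms $B(u)$ and $p(u,v)$, where $B$ is a class name and $p$ a property name. We write $V(G)$ for its set of nodes.

**Syntax.** Paths and shapes are given by

$$E::=p\mid p^-\mid(\phi,\phi)\mid E\cdot E\mid E^*\mid E\cup E\mid E\setminus E,$$

$$\phi::=\top\mid \mathsf s\mid B\mid c\mid\phi\wedge\phi\mid\neg\phi\mid{\ge_n}E.\phi\mid E=p\mid disj(E,p)\mid closed(P).$$

Here $\mathsf s$ is a shape name, $c$ a constant and $P$ a finite set of properties. We write $\exists E.\phi$ for ${\ge_1}E.\phi$ and use the usual abbreviations. Intersections and converses of paths are expressible. A *shapes graph* $\mathcal S$ consists of constraints $\mathsf s\leftrightarrow\phi$ and a Boolean combination of targets $(\phi,\mathsf s)$.

**Semantics.** The shape $\top$ denotes $V(G)$, and $c$ denotes $\{c\}$. The path $(\phi,\phi')$ denotes a Cartesian product, and the other path operators have their relational meaning. A node satisfies

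- ${\ge_n}E.\phi$ if it has at least $n$ $E$-successors satisfying $\phi$;
- $E=p$, respectively $disj(E,p)$, if its sets of $E$-successors and $p$-successors are equal, respectively disjoint;
- $closed(P)$ if all its outgoing properties are in $P$.

A target $(\phi,\mathsf s)$ says that all $\phi$-nodes satisfy $\mathsf s$. A graph *validates* $\mathcal S$, or is *valid*, if it contains the constants of $\mathcal S$ and some assignment of node sets to shape names satisfies the constraints and the targets. The fixed shapes graph may be recursive under this supported-model semantics. The shapes graphs inside the actions that we construct are non-recursive.

**Actions.** A basic action inserts or deletes the nodes selected by a shape, $B\overset{\oplus}{\leftarrow}\phi$ or $B\overset{\ominus}{\leftarrow}\phi$, or the pairs selected by a path, $p\overset{\oplus}{\leftarrow}E$ or $p\overset{\ominus}{\leftarrow}E$. Actions are built from these by sequencing and by conditionals $\mathcal T?\alpha_1[\alpha_2]$, which test whether the current graph validates $\mathcal T$. Actions may contain variables, which a *ground instance* replaces by constants.

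An action is *$\mathcal S$-preserving* if each of its ground instances maps valid graphs to valid graphs. For fixed $\mathcal S$, we study the problem

> $\mathrm{SV}(\mathcal S)$: given an action $\alpha$, is $\alpha$ $\mathcal S$-preserving?

In *static type checking*, the input also contains a shapes graph $\mathcal S'$, which the results must validate in place of $\mathcal S$.

## 3 Static Validation for a Fixed Shapes Graph

A property that $\mathcal S$ leaves unconstrained can carry an arbitrary graph. We therefore consider schemas that list their properties.

**Definition 1.** A shapes graph is *closed* if one conjunct of its targets requires all nodes to satisfy $closed(P)$, where $P$ contains all the properties that it mentions.

A path is a *step* if it is built from properties, inverses and products using only $\cup$ and $\setminus$. A shapes graph is *regular* if, in all its subexpressions,

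- the path in $\exists E.\phi$ is a regular expression over steps, and
- the path in $E=p$, in $disj(E,p)$ and in ${\ge_n}E.\phi$ with $n\ge2$ is a step.

An expression is *star-free* if it does not use $^*$.

Every shapes graph in the two decidable fragments of [1] is regular and star-free. As in [1], closedness does not restrict classes. We may thus label the nodes of a valid graph with *fresh* class names, that is, names not in $\mathcal S$, and it stays valid.

The *link* $\ell(u,v)$ of distinct nodes is the set of properties in $P$, and of their inverses, that lead from $u$ to $v$. Each possible link is defined by a step.

**Definition 2.** A *pointer description* of $G$ consists of a colouring of $V(G)$ and a function $f:V(G)\to V(G)$ such that, for $u\ne v$, the link $\ell(u,v)$ is determined by the colours of $u$ and $v$ and the truth values of $f(u)=v$ and $f(v)=u$. Its *depth* is the largest size of a set $\{u,f(u),f^2(u),\dots\}$.

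A closed shapes graph is *narrow* if, for some $k$, every valid graph has a pointer description with at most $k$ colours. It is *shallow* if the depth can be bounded at the same time. It is *wide* if it is not narrow.

**Example 1.** In the first two hospital schemas, each node has at most one outgoing edge, which serves as its pointer. The first schema is shallow, with depth three, and the second is narrow. An insurer from a fixed list can be recorded in the patient's colour. With arbitrary insurers, $treatedBy^-\cdot insuredBy$ can be any bipartite relation, and the results below show that the schema is wide.

Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions [15].

**Theorem 1.** *Let $\mathcal S$ be a closed regular shapes graph.*

1. *If $\mathcal S$ is shallow, then $\mathrm{SV}(\mathcal S)$ is decidable in elementary time.*
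2. *If $\mathcal S$ is narrow but not shallow, then $\mathrm{SV}(\mathcal S)$ is Tower-complete.*
3. *If $\mathcal S$ is wide, then $\mathrm{SV}(\mathcal S)$ is undecidable.*

In this section we prove the upper bounds and give sufficient conditions for the lower bounds. Section 4 shows that they leave no gap.

**Proposition 1.** *For a fixed closed narrow $\mathcal S$, static type checking is in Tower. It is elementary if $\mathcal S$ is shallow.*

*Proof.* View a graph $G$ over $P$ as a structure whose universe is $V(G)$ together with the constants of $\mathcal S$, $\mathcal S'$ and the ground action. The structure has predicates for the names in $\mathcal S,\mathcal S',\alpha$, and one more for the nodes that carry some other class name.

All of SHACL⁺ is MSO-definable in this structure: $V(G)$ is definable, star is a transitive closure, and an assignment is a tuple of sets. Substituting formulas for names along the action, as in the regression of [1,2], defines the extension of every name after every step. Quantify existentially over the constants and the variables of $\alpha$, keeping distinct constants distinct. We obtain in elementary time an MSO sentence saying that the graph validates $\mathcal S$ and the updated graph violates $\mathcal S'$.

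Every counterexample has a pointer description with $k+1$ colours, the last being used for constants outside $V(G)$. Choose a root on each cycle of $f$, mark its $f$-image, and remove its pointer. This gives a forest in which $f$ is MSO-definable. Colours, classes and loops are node sets, and there are finitely many tables assigning links to colours and pointer tests. Conversely, any choice of these data describes a graph over $P$.

The existence of a counterexample thus reduces to MSO satisfiability over finite forests, which tree automata decide in Tower [16]. If $\mathcal S$ is shallow, forests of a fixed height suffice. An MSO sentence with a model of a fixed height has one of elementary size [17], so exhaustive search is elementary. ∎

The same proof applies to any update whose new extensions are given by MSO formulas.

**Definition 3.** $\mathcal S$ *defines lines* if there is a path $N$ such that, for every $m$, some valid graph has a set of $m$ nodes on which $N$ is a directed line. It *defines grids* if there are paths $H,U$ such that, for every $m$, some valid graph has a set of nodes on which $H,U$ are the right and up successors of an $m\times m$ grid. These paths may use fresh class names, but do not depend on $m$.

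**Proposition 2.** *Let $\mathcal S$ be closed. If it defines lines, then $\mathrm{SV}(\mathcal S)$ is Tower-hard. If it defines grids, then $\mathrm{SV}(\mathcal S)$ is undecidable, and star-free actions suffice when $H,U$ are star-free.*

*Proof.* Take a property $p_0\notin P$ and a shapes graph $\mathcal T$ that the empty graph violates. The action $\mathcal T?(p_0\overset{\oplus}{\leftarrow}(\top,\top))[\emptyset]$ fails to preserve $\mathcal S$ iff some graph validates both $\mathcal S$ and $\mathcal T$. In $\mathcal T$ we can assert $E\subseteq E'$, by requiring $\neg\exists(E\setminus E').\top$ everywhere. A negated target asserts the existence of a node. Below, $N,H,U$ are restricted to a fresh class $X$.

*Lines.* Nonemptiness of expressions over $\{a,b\}$ built with union, concatenation and complement is Tower-complete [18,15]. For a fresh class $B$, translate $a$ to $N\cap(B,\top)$ and $b$ to $N\cap(\neg B,\top)$. Translate $\emptyset$ to $N\setminus N$ and the empty word to $(N\setminus N)^*$. Keep union and concatenation, and translate complement to $N^*\setminus(\cdot)$.

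Let $\mathcal T$ say that $N$ is a partial injection and that some $X$-node without an $N$-predecessor has a successor along the translated expression. The nodes reachable from such a node form a finite line. By induction, on this line each translated expression connects exactly the endpoints of the factors in its language. Hence $\mathcal T$ forces nonemptiness. Conversely, any word can be written on a sufficiently long line.

*Grids.* It is undecidable whether a finite set of Wang tiles can tile some nonempty rectangle with a white border [19]. Let $\mathcal T$ say the following:

- $H$ and $U$ are partial injections, with $H\cdot U=U\cdot H$ and $H^-\cdot U=U\cdot H^-$;
- some $X$-node $o$ has neither an $H$-predecessor nor a $U$-predecessor;
- every $X$-node has exactly one tile, neighbouring tiles match, and a side without a neighbour is white.

A tiled rectangle inside a large grid satisfies $\mathcal T$. Conversely, suppose that $\mathcal T$ holds. The $H$-line and the $U$-line from $o$ are finite, say with $m$ and $m'$ nodes. By the second equation and induction, $o_{ij}=U^j(H^i(o))$ exists for $i<m$ and $j<m'$, and $H(o_{ij})=o_{i+1,j}$ for $i+1<m$. The equations and their converses propagate the absence of an outer neighbour along all four sides. So the tiles of the $o_{ij}$ form a rectangle with a white border. ∎

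## 4 The Structure of Valid Graphs

Fix a closed regular $\mathcal S$. We first separate its counting constraints from its reachability constraints. All models are finite.

**Normal Form.** We use sentences over unary and binary predicates of the form

$$\psi=\forall x\forall y\,(x\ne y\to\beta(x,y))\ \wedge\ \bigwedge_h\forall x\,\exists^{=c_h}y\,(x\neq y\wedge g_h(x,y)),$$

with $\beta$ quantifier-free. Let $M=\sum_h c_h$. A node $u$ *sends a message* to $v\ne u$ if some $g_h(u,v)$ holds, so each node sends at most $M$ messages.

The *1-type* of a node and the *2-type* of a pair of distinct nodes are their complete atomic descriptions. A 2-type is *silent* if it satisfies $\beta$ in both directions and contains no message in either direction.

Together with $\psi$ we specify a finite set $Q$ of states and binary predicates $w_{s,s'}$ for $s,s'\in Q$. The *run graph* of a model has an arc $(u,s)\to(v,s')$ whenever $w_{s,s'}(u,v)$ holds. A model is *good* if its run graph is acyclic.

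**Lemma 1.** *From $\mathcal S$ one can compute $\psi$ and $Q$ in polynomial time such that:*

1. *In every model, the run graph has out-degree at most one, and an arc $(u,s)\to(v,s')$ with $u\neq v$ implies a message from $u$ to $v$.*
2. *Up to renaming nodes and adding or removing fresh classes, every good model is an expansion of a valid graph, and every valid graph with more than $M$ nodes expands to a good model.*
3. *If $\mathcal S$ is star-free, every model is good.*

The arcs select witnesses for existential path constraints. The proof is in the Appendix.

**Dense Schemas.** Call $\mathcal S$ *dense* if there are 1-types $\pi,\pi'$, possibly equal, such that two silent types from $\pi$ to $\pi'$ have different links, and good models can have arbitrarily many nodes of both 1-types simultaneously.

A dense schema defines grids. Take disjoint sets of $t$ nodes of type $\pi$ and $t$ nodes of type $\pi'$. At most $2Mt$ of the $t^2$ pairs between them are not silent. If $t>2Mm^2$, averaging gives $m$ nodes on each side with only silent pairs between them. We may give each of these pairs either of the two silent types, and the model stays good. Thus a fixed step defines an arbitrary bipartite graph. Grids are bipartite, and classes for the coordinates modulo three recover their directions.

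**Skeletons.** Suppose that $\mathcal S$ is not dense. By the count above, any two 1-types that each occur at least $4M+2$ times are joined by a silent type. There are finitely many 1-types. Hence there is a threshold $t_0\ge 4M+2$ such that, whenever $\pi$ and $\pi'$ both occur at least $t_0$ times in a good model, all silent types from $\pi$ to $\pi'$ have the same link $\delta(\pi,\pi')$.

The *skeleton* $D$ of a good model is the following undirected graph. Its nodes are those whose 1-type occurs at least $t_0$ times. Its edges are the pairs whose link differs from the value of $\delta$ on their 1-types.

Only boundedly many nodes lie outside $D$. Every edge of $D$ carries a message, so $D$ has an orientation of out-degree at most $M$. Once its nodes are labelled with their 1-types, $D$ is defined by a fixed path; the diagonal is removed using the star of an empty path. The next lemma lets us select subgraphs of $D$ using class names alone.

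**Lemma 2.** *Suppose that, in each member of a family of valid graphs, a fixed path defines an undirected graph $D$ with an orientation of out-degree at most $M$. If these graphs contain arbitrarily long simple paths, then $\mathcal S$ defines lines. If they contain arbitrarily large grid minors, then $\mathcal S$ defines grids.*

*Proof.* Let $W$ be a set of ordered pairs that are edges of $D$, such that each node has at most four $W$-neighbours. We show that a fixed path defines $W$ under a suitable labelling.

Say that $y$ *conflicts with* $y'\ne y$ if some $W$-neighbour of $y$ has an edge oriented towards $y'$. This relation has out-degree at most $4M$. Its underlying graph is therefore $8M$-degenerate and has a proper colouring with $8M+1$ colours. Label each node with its colour, the colours of its $W$-successors and the colours of its $W$-predecessors.

Select those pairs $(u,v)$ of $D$ for which $u$ lists the colour of $v$ as a successor colour and $v$ lists the colour of $u$ as a predecessor colour. A fixed path expresses this, and all of $W$ is selected. Conversely, let $(u,v)$ be selected. If the edge is oriented from $u$ to $v$, take a $W$-successor $y$ of $u$ with the colour of $v$. Then $y=v$, since otherwise $y$ conflicts with $v$. The other orientation is symmetric.

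Taking a directed line for $W$ proves the first claim. For the second, shrink the branch sets of a grid minor to trees of maximum degree at most four. Using separate class names, define three relations: the tree edges $R$ in both directions, one rightward edge $R_1$ between horizontally consecutive trees, and one upward edge $R_2$ between vertically consecutive trees. On a set containing one node from each tree, $H=R^*\cdot R_1\cdot R^*$ and $U=R^*\cdot R_2\cdot R^*$ form a grid. ∎

**Rewiring.** Exchanging the endpoints of two similar edges preserves counting constraints, but it may close a cycle in the run graph. We avoid this by rotating a prime number of edges.

A *bundle* of width $r$ is a sequence $(u^1,v^1),\dots,(u^r,v^r)$ of pairs of distinct nodes, no two of which are equal as sets. Consider node-disjoint bundles numbered by $\mathbb Z_n$, such that corresponding pairs have the same 2-type and no message passes between different bundles. To *rotate* them by $a$ is to exchange the 2-types of $(u_i^c,v_i^c)$ and $(u_i^c,v_{i+a}^c)$, for all $i$ and $c$. The second of these pairs is silent before the exchange.

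**Lemma 3.** *For every $r$ and every sufficiently large prime $n$, there is an $N_0$ with the following property. Among any $N_0$ node-disjoint bundles of width $r$ in a good model, some $n$ can be numbered by $\mathbb Z_n$ so that rotating them by $1$ is well defined and yields a good model.*

*Proof.* Let $L=2r|Q|$ and $a=L+1$, and take a prime $n>\max((L+2)^2,\,4rM+1)$. It suffices to rotate by $a$, because multiplying the indices by $a^{-1}$ turns this into a rotation by $1$.

*Selecting the bundles.* By the pigeonhole principle, we may assume that all bundles have the same 2-types and the same pattern of equalities between their nodes.

The arcs of the run graph that cross a pair of bundle $i$ can then be named $(i,\lambda)$. Here the *lane* $\lambda$ records the position of the pair, the direction and the source state. The set $\Lambda$ of lanes is the same for all bundles, and $|\Lambda|\le L$. Put $\varepsilon_\lambda=1$ if the lane leads from $u^c$ to $v^c$, and $\varepsilon_\lambda=-1$ otherwise.

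Write $(i,\lambda)\prec(j,\mu)$ if the run that starts with the first arc later uses the second. This is a strict partial order, and the elements after any given element are linearly ordered.

By Ramsey's theorem, we can select bundles $1,\dots,n$ such that the truth of $(i,\lambda)\prec(j,\mu)$ depends only on $\lambda$, $\mu$ and the sign of $j-i$. We can also require that messages pass between every two of the bundles or between none. Each bundle sends at most $2rM$ messages and $n>4rM+1$, so none pass.

Extend $\prec$ to $\mathbb Z\times\Lambda$ by the same rule. The order properties above involve at most three indices, so they still hold.

*The result is a model.* The exchanged pairs are all different, because the equality patterns agree and $2a\not\equiv0\pmod n$. Every node keeps its 1-type and the multiset of 2-types of its messages, and no new 2-type appears. So $\psi$ holds.

*The result is good.* Let $F(i,\lambda)$ be the first element of $\{1,\dots,n\}\times\Lambda$ after $(i,\lambda)$, if there is one. Let $\rho(i,\lambda)=(i+a\varepsilon_\lambda,\lambda)$, with the index taken modulo $n$. The rotation redirects the arc $(i,\lambda)$ to the old target of $\rho(i,\lambda)$, and it changes no other arc. A cycle in the new run graph must use a redirected arc, so it gives a cycle of $F\circ\rho$. Suppose that there is such a cycle.

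Let $A(\lambda)$ be the set of lanes $\mu$ such that $(i,\lambda)\prec(j,\mu)$ for all $i,j\in\mathbb Z$. If $(i,\lambda)\prec(j,\mu)$ for some $i,j$, then $A(\lambda)\supseteq A(\mu)$, by transitivity and invariance under translation. Hence $A$ is constant along the cycle. Since $\mu\notin A(\mu)$, every step $F(i,\lambda)=(j,\mu)$ on the cycle has $\mu\notin A(\lambda)$. We draw two conclusions about such a step.

First, $(j,\mu)$ is the first element after $(i,\lambda)$ even in $\mathbb Z\times\Lambda$. Otherwise $(i,\lambda)\prec(k,\nu)\prec(j,\mu)$ for some $k\notin\{1,\dots,n\}$. Suppose that $k>n$, the other case being symmetric. Then $(i,\lambda)\prec(k',\nu)\prec(j',\mu)$ for every $j'$ and every $k'>\max(i,j')$. This gives $\mu\in A(\lambda)$, a contradiction.

Second, $|j-i|\le1$. Otherwise $(j-1,\mu)$ and $(j+1,\mu)$ also come after $(i,\lambda)$. They are comparable with $(j,\mu)$, and by invariance under translation one of them precedes it. This contradicts the first conclusion.

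It follows that both $\mu$ and $d_\lambda=j-i\in\{-1,0,1\}$ depend only on $\lambda$. The cycle therefore runs repeatedly through a list of distinct lanes $\lambda_1,\dots,\lambda_b$. The sum $d=\sum_k d_{\lambda_k}$ is nonzero, since $(0,\lambda_1)\prec(d,\lambda_1)$. One pass through the list changes the index, modulo $n$, by

$$d+a\sum_k\varepsilon_{\lambda_k}.$$

This integer is nonzero because $0<|d|<a$, and its absolute value is at most $L(L+2)<n$. As $n$ is prime, the cycle applies $F$ to $(i,\lambda_k)$ for every $i\in\{1,\dots,n\}$ and every $k$.

Choose $k$ with $d_{\lambda_k}\ne0$, and choose $i\in\{1,n\}$ with $i+d_{\lambda_k}\notin\{1,\dots,n\}$. Then $F(i,\lambda_k)$ has an index outside $\{1,\dots,n\}$, which is impossible. ∎

A *bicycle* is a connected graph with more edges than nodes.

**Lemma 4.** *If $\mathcal S$ is not dense and its skeletons contain arbitrarily many node-disjoint bicycles, then they contain arbitrarily large grid minors.*

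*Proof.* In each bicycle, choose a spanning tree and two further edges. Given $m$, choose a prime $n\ge m$ suitable for width $1$ in Lemma 3, and then a prime $n'\ge m$ suitable for width $n$.

Apply Lemma 3 to the first extra edges. This joins $n$ of the trees into a ring. A rotation preserves all 1-types and overwrites only silent pairs outside the bundles, so all other skeleton edges survive. Starting with enough bicycles, we can therefore repeat this on unused bicycles and obtain any desired number of disjoint rings.

The second extra edges of a ring, listed in ring order, form a bundle of width $n$. Apply Lemma 3 to these bundles with the prime $n'$. We obtain disjoint trees $T_{ij}$, indexed by $\mathbb Z_n\times\mathbb Z_{n'}$, with skeleton edges from $T_{ij}$ to $T_{i+1,j}$ and to $T_{i,j+1}$. They contain an $m\times m$ grid minor. ∎

*Proof of Theorem 1.* If $\mathcal S$ is dense, or its skeletons contain arbitrarily many disjoint bicycles, then it defines grids, in the second case by Lemmas 4 and 2. So $\mathrm{SV}(\mathcal S)$ is undecidable by Proposition 2, and $\mathcal S$ is wide by Proposition 1.

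Otherwise we use the Erdős–Pósa property of planar minors [20]. It states that, for a planar graph $K$, a bound on the number of disjoint subgraphs with a $K$-minor gives a bound on the number of nodes that must be deleted to destroy all $K$-minors. A simple graph contains a bicycle iff it has one of two planar minors: two triangles sharing an edge, or two triangles sharing a node. Hence, after deleting boundedly many nodes, every component of a skeleton has at most one cycle.

Let $Z$ consist of the deleted nodes and the nodes outside the skeleton. Orient the remaining edges with out-degree at most one. Let $f$ follow this orientation, with $f(u)=u$ where there is no outgoing edge. Give each node of $Z$ its own colour. Colour every other node by its 1-type, its links to the nodes of $Z$, and its link to $f(u)$ when $f(u)\ne u$. All remaining links are given by $\delta$. This is a pointer description with boundedly many colours. Graphs with at most $M$ nodes have trivial descriptions, so $\mathcal S$ is narrow.

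If simple paths in skeletons have bounded length, these descriptions have bounded depth. Then $\mathcal S$ is shallow and $\mathrm{SV}(\mathcal S)$ is elementary. Otherwise $\mathcal S$ defines lines by Lemma 2, and $\mathrm{SV}(\mathcal S)$ is Tower-complete by Propositions 1 and 2. In that case it is not elementary, so $\mathcal S$ is not shallow. ∎

**Beyond Regular Shapes Graphs.** The following example shows that regularity cannot be dropped from Theorem 1.

**Example 2.** Require all nodes to satisfy $closed(\{p\})$ and $(p\cup p^-\cup p\cdot p)=p$. The valid graphs are disjoint unions of cliques. They are MSO-definable in forests, so static validation is decidable. But the schema is wide. With boundedly many colours, two out of many large cliques have many nodes of one common colour. A single pointer per node cannot separate the pairs within these two sets from the pairs between them.

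For sparse schemas, Lemma 2 still transfers Seese's argument [8] to the action language.

**Proposition 3.** *Let $\mathcal S$ be any closed SHACL⁺ shapes graph such that each property has bounded out-degree or bounded in-degree over the valid graphs. Then $\mathrm{SV}(\mathcal S)$ is decidable iff the valid graphs have bounded treewidth.*

*Proof.* For bounded treewidth, use the MSO sentence from Proposition 1 and the decidability of MSO satisfiability over structures of bounded treewidth [21]. For unbounded treewidth, the underlying undirected graphs have arbitrarily large grid minors [20]. They also have orientations of bounded out-degree. Lemma 2 and Proposition 2 apply, since neither uses regularity. ∎

## 5 Recognizing the Three Cases

Definition 2 refers to infinitely many graphs. We now show that, for star-free schemas, a single model witnesses that a schema is wide or is not shallow.

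**Theorem 2.** *For closed regular star-free shapes graphs $\mathcal S$:*

1. *Deciding whether $\mathcal S$ is wide is NExpTime-complete, and so is deciding whether $\mathcal S$ is not shallow.*
2. *If $\mathcal S$ is wide, then $\mathrm{SV}(\mathcal S)$ is undecidable already for star-free actions.*

In this section every model of $\psi$ is good, by Lemma 1. A pair of distinct nodes $u,v$ is *visible* if some silent type between their 1-types has a link other than $\ell(u,v)$.

**Definition 4.** For $j\in\{2,3\}$, a *$j$-certificate* is a model of $\psi$ with a node set $X$ and a simple graph $C$ on $X$ such that:

- (a) no node outside $X$ sends a message into $X$;
- (b) each node of $X$ shares its 1-type with another node of $X$, and the 1-types of any two nodes of $X$ are joined by a silent type;
- (c) all edges of $C$ are visible;
- (d) no node of $C$ has degree one, and some node has degree at least $j$.

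**Lemma 5.** *If there is a 2-certificate, then $\mathcal S$ defines lines. If there is a 3-certificate, then $\mathcal S$ defines grids by star-free paths.*

*Proof.* Take a finite nonempty set $I$. For distinct $u,v\in X$, take a permutation $\sigma_{uv}$ of $I$, with $\sigma_{vu}=\sigma_{uv}^{-1}$. Replace $X$ by $X\times I$, and assign 2-types as follows.

- The node $(u,i)$ is related to the nodes outside $X$ as $u$ was.
- The pair $((u,i),(v,\sigma_{uv}(i)))$ has the 2-type of $(u,v)$.
- All other pairs in $X\times I$ get silent types, using (b). Over an edge $uv$ of $C$, we use (c) to choose a link different from $\ell(u,v)$.

By (a), the result is a model of $\psi$. Label each set $\{u\}\times I$ with a fresh class. For every edge $uv$ of $C$, a fixed step now defines $\sigma_{uv}$.

In a 3-certificate, some component of $C$ is a bicycle. Choose a spanning tree of it with root $o$, and two edges outside the tree. Let $I=\mathbb Z_{m+1}^2$. Put the two coordinate shifts on these two edges and the identity everywhere else. Walking from $o$ along the tree, across one of the two edges and back along the tree is a fixed sequence of steps. The two resulting paths define the shifts on $\{o\}\times I$, which contains an $m\times m$ grid.

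In a 2-certificate, $C$ has a cycle. The same construction with one shift gives lines. ∎

**Lemma 6.** *Let $j\in\{2,3\}$. Suppose that there is a sequence of models with graphs $C_n$ of visible pairs, of maximum degree at most four. If the number of nodes of degree one is bounded and the number of nodes of degree at least $j$ tends to infinity, then there is a $j$-certificate.*

The proof, given in the Appendix, builds $X$ from the difference between the node counts of two models.

*Proof of Theorem 2.* We claim that $\mathcal S$ is wide iff it has a 3-certificate, and not shallow iff it has a 2-certificate. Both "if" directions follow from Lemma 5 and Propositions 1 and 2. For the converses, we supply the graphs required by Lemma 6, following the cases in the proof of Theorem 1.

- If $\mathcal S$ is dense, all pairs of types $\pi,\pi'$ are visible. Take many disjoint copies of $K_{3,3}$.
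- If $\mathcal S$ is wide and not dense, take many disjoint minimal bicycles in a skeleton. Their degrees lie between two and four, and each has a node of degree at least three.
- If $\mathcal S$ is narrow and not shallow, take a long simple path in a skeleton.

Skeleton edges are visible, so this proves the claim. Item 2 now follows from Lemma 5 and Proposition 2.

The existence of a certificate is expressed by a $\mathcal C^2$ sentence of polynomial size. Add predicates for $X$ and $C$, and a second copy of each binary predicate. The copies record a silent type for every pair of distinct nodes of $X$, whose link must differ from the actual link on the edges of $C$. Conditions (a)–(d) are then directly expressible. Finite satisfiability of $\mathcal C^2$ is in NExpTime, also with numbers in binary [11].

For hardness, we reduce from finite satisfiability of $\mathcal{ALCOIQ}$ terminologies, which is NExpTime-hard [22,2]. Take a fresh class $Y$. Require it to be nonempty and to contain the constants and the endpoints of all edges of the terminology's roles. Impose the axioms on the nodes of $Y$. Close the shapes graph over these roles and one further, unconstrained property. If the terminology has a finite model, arbitrary graphs can be added outside $Y$, so the schema is wide. Otherwise it has no valid graphs and is shallow. ∎

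**Corollary 1.** *Let $\varphi$ be a $\mathcal C^2$ sentence over unary and binary predicates. Let $\mathcal K$ be the class of its finite models, expanded by arbitrary further unary predicates. The following are equivalent:*

1. *The first-order theory of $\mathcal K$ is decidable.*
2. *The MSO theory of $\mathcal K$ is decidable.*
3. *$\mathcal K$ has bounded clique-width.*
4. *$\mathcal K$ has pointer descriptions with boundedly many colours.*

*Deciding these conditions from $\varphi$ is coNExpTime-complete.*

*Proof.* The arguments above apply to a normal form of $\varphi$, with $Q=\emptyset$. If 4 holds, the proof of Proposition 1 gives 2, and hence 1. It also gives 3, since MSO transductions of forests have bounded clique-width [21].

If 4 fails, star-free paths define grids. The tests in Proposition 2 are then first-order, so 1 and 2 fail. Condition 3 fails because MSO transductions preserve bounded clique-width and grids have unbounded clique-width [21]. The complexity bounds follow as in Theorem 2. ∎

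## 6 Conclusion and Future Work

We have determined which closed regular SHACL schemas allow all actions to be verified statically. They are exactly those whose data consists of bounded information and one pointer per node. For any other such schema, counting and reachability constraints cannot prevent valid graphs from being rewired into grids.

Three questions remain. Our procedure for recognizing the cases covers only star-free schemas. By the reduction in Theorem 2, extending it to all regular schemas would also decide finite satisfiability of $\mathcal{ALCOIQ}$ with regular paths. For shallow schemas, we have not determined the exact elementary complexity. Finally, outside the regular fragment we have classified only the sparse schemas of Proposition 3.

## Appendix

**Proof of Lemma 1.** Represent the constants by pairwise disjoint singleton predicates, and introduce a unary predicate $X_\phi$ for each subshape $\phi$. Every step becomes a quantifier-free formula in $x,y$. Since only properties from $P$ occur, $\mathcal C^2$ expresses the constraints, the targets, and the definitions of all $X_\phi$ other than those for $\exists E.\phi$.

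For each subshape $\exists E.\phi$, take an automaton for $E$ over the alphabet of steps, without empty transitions. Choose it acyclic if $E$ is star-free. Let $Q$ be the disjoint union of the state sets. Introduce unary predicates $Y_s$, identify $X_{\exists E.\phi}$ with $Y_s$ for the initial state $s$, and add these $\mathcal C^2$ axioms:

- $X_\phi(x)$ implies $Y_s(x)$ for each final state $s$.
- $E'(x,y)\wedge Y_{s'}(y)$ implies $Y_s(x)$ for each transition $(s,E',s')$.
- $w_{s,s'}(x,y)$ implies $Y_{s'}(y)$, and implies $E'(x,y)$ for some transition $(s,E',s')$.
- $Y_s(x)$ implies that either $s$ is final and $X_\phi(x)$ holds, or some $w_{s,s'}(x,y)$ holds.
- Each $(x,s)$ has at most one outgoing arc.

The first two axioms put into $Y_s$ every node from which a path accepted from $s$ leads to $X_\phi$. If the run graph is acyclic, following its arcs gives the converse. In the other direction, a valid graph satisfies the axioms with an acyclic run graph when we choose arcs along shortest accepting paths. Acyclic automata always give acyclic run graphs.

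Now apply the Scott normal form for $\mathcal C^2$ [11,12]. It produces, in polynomial time, a sentence of the required form that entails the given one. Every model of the given sentence with more than $\max_h c_h$ elements expands to a model of the new sentence.

Finally, for each $w_{s,s'}$, add a message predicate $g$ with count one, and require $w_{s,s'}(x,y)\wedge x\ne y\to g(x,y)$. This is satisfiable on any model with at least two elements, because $w_{s,s'}$ is a partial function. To read a good model as a graph, name its constants and put a fresh class on every node. ∎

**Proof of Lemma 6.** Call a pair *tied* if it is an edge of $C_n$ or carries messages in both directions. The *label* of an ordered tied pair is its 2-type, together with a bit saying whether it belongs to $C_n$. The *kind* of a node is its 1-type together with the multiset of labels of the tied pairs that start at it. A node has at most $M+4$ such pairs, so there are finitely many kinds.

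Pass to a subsequence in which the number of nodes of each kind is constant or strictly increasing. Subtract the counts in the first model from those in the second, and let $W$ be a set of new nodes realizing this difference. Only increasing kinds occur in $W$. None of them has degree one in $C_n$, and at least one has degree at least $j$.

Give each node of $W$ one *half-edge* for every occurrence of a label in its kind. In each model, a label occurs as often as its reverse, so the same holds in $W$. List the half-edges as $\eta_1,\dots,\eta_b$, and choose a permutation $\iota$ of them that reverses labels. Put

$$X=W\times\{0,1\}\times\mathbb Z_b .$$

If $\eta_i$ belongs to $u$ and $\iota(\eta_i)$ belongs to $v$, join $(u,0,z)$ to $(v,1,z+i)$ by a pair with the label of $\eta_i$, for every $z\in\mathbb Z_b$. No pair is used twice, and every node receives exactly the labels of its kind. Let $C$ consist of the pairs whose bit is set.

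Take a model $\mathfrak A$ far along the subsequence. Call a node *rare* if its 1-type occurs fewer than $4M+2$ times. The 1-types of any two non-rare nodes are joined by a silent type. Only boundedly many nodes are rare, are tied to a rare node, or receive a message from a rare node. So each kind in $W$ has a representative in $\mathfrak A$ with none of these three properties.

Add $X$ to $\mathfrak A$, and give silent types to the unassigned pairs inside $X$. Let $x\in X$ have representative $u$, and let $v$ be an old node.

- If $v\ne u$, the pair $(u,v)$ is not tied, and $v$ sends no message to $u$, give $(x,v)$ the 2-type of $(u,v)$.
- Otherwise $v$ is not rare, and we give $(x,v)$ a silent type.

The tied messages of $u$ are reproduced inside $X$, and its other messages are copied. So $x$ satisfies the counting conjuncts of $\psi$. The old nodes send no new messages, and all 2-types satisfy $\beta$. We thus have a model of $\psi$ that satisfies (a). Condition (b) holds because no representative is rare and each kind has at least two copies. Conditions (c) and (d) are determined by the labels and the kinds. ∎
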